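# Structured Multiple-Index Models With Unknown Link and Unknown Latent Distribution Under a Shift or Scale Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** A structured multiple-index model has the form $Y=m\{f_1(\mathbf X'\beta_1),\dots,f_d(\mathbf X'\beta_d),\varepsilon\}$. Its efficiency theory takes the link $m$ and the law of $\varepsilon$ as known. We show that both can be left unspecified if a common shift of the $d$ arguments shifts or rescales the response. Assume continuous covariates, linearly independent indexes, smooth and nowhere constant $f_j$, and a conditional law that locally determines the $d$ arguments. Then the indexes and functions are identified if and only if no two functions are both affine, or both logarithmic with the same coefficient.

For estimation we assume quantitative versions of these conditions, $s$-sparse indexes in $\mathbb R^p$, and $r$-smooth functions that are increasing, and neither affine nor logarithmic, on a window. The indexes, and the functions on that window, are estimated at the rate $n^{-r/(2r+1)}+\{s\log(p\vee n)/n\}^{1/2}$. The exponent does not depend on $d$, although the link is an unknown function of $d$ variables. This result requires low-dimensional covariate densities to be known to the same accuracy, which holds for normal covariates with unknown covariance. For an unknown design the bound has one more term. That term is absent in the multiple-index stochastic frontier model, where a non-affine frontier is estimated at the same rate, under moment conditions, without knowing the joint law of inefficiency and noise. The estimators are finite searches and are not claimed to run in polynomial time.

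*Key words and phrases:* Competing risks, Curse of dimensionality, Equivariance, High-dimensional covariates, Identification, Stochastic frontier, Structured multiple-index models.

## 1. Introduction

Index models are attractive because they promise one-dimensional accuracy from many covariates. An unrestricted model with $d$ indexes does not keep this promise. Its link is a function of $d$ variables, and only the span of the index vectors is identified (Xia, 2008). Lin et al. (2021) proposed instead the structured multiple-index model

$$Y=m\{f_1(\mathbf X'\beta_1),\dots,f_d(\mathbf X'\beta_d),\varepsilon\},\tag{1.1}$$

in which the functions $f_j$ and the unit vectors $\beta_j\in\mathbb R^p$ are unknown and $\varepsilon$ collects latent variables. They take $m$ as known, and their efficiency theorem also takes the law of $\varepsilon$ as known. Their main example is the stochastic frontier model

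$$Y=f_0(\mathbf X'\beta_0)+\sigma_1(\mathbf X'\beta_1)\varepsilon_1+\sigma_2(\mathbf X'\beta_2)\varepsilon_2,\tag{1.2}$$

with half-normal inefficiency $\varepsilon_1\le0$ and independent normal noise $\varepsilon_2$.

Such knowledge is seldom available. We therefore ask how much of it is needed for the two benefits of (1.1), namely separately meaningful indexes and one-dimensional rates. Some restriction is necessary, because a free link absorbs every $f_j$. We show that one symmetry is enough. Throughout, $\varepsilon$ is independent of $\mathbf X$, has arbitrary dimension and unknown law, and $m$ is unknown apart from

$$m(\theta+t\mathbf 1,e)=\tau_t\{m(\theta,e)\},\qquad \theta\in\mathbb R^d,\ t\in\mathbb R,\tag{1.3}$$

where either $\tau_t(y)=y+t$ or $\tau_t(y)=e^ty$. The first case includes competing risks with an unobserved cause, $Y=\min_j(\theta_j+\varepsilon_j)$, and mixtures of regressions. The second includes every link that is homogeneous of degree one in $\sigma_j=e^{\theta_j}$, such as the error term of (1.2).

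We obtain three kinds of result.

1. **Identification.** Suppose that the indexes are linearly independent, the functions are smooth and nowhere constant, and the conditional law locally determines $\theta$. Theorem 1 gives a necessary and sufficient condition for all $\beta_j$ and $f_j$ to be identified. It needs no moments, exclusion restrictions or large support.
2. **Rates free of $d$.** Under quantitative conditions that include monotonicity on a window, Theorem 2 estimates all $\beta_j$ and $f_j$ at the rate of a regression with one sparse index. The link is never estimated consistently. The price is approximate knowledge of the covariate law.
3. **Unknown designs.** Theorem 3 removes that knowledge at the cost of one extra term. Theorem 4 shows that no extra term is needed in (1.2), and it recovers the frontier together with its level.

Earlier work identifies individual indexes through exclusion restrictions (Ichimura and Lee, 1991) or additivity (Yuan, 2011). Horowitz and Mammen (2007) obtain one-dimensional rates with unknown links built from sums of univariate functions. The use of homogeneity as an identifying restriction is due to Matzkin; see Matzkin (2003).

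The closest identification result known to us is that of Lee and Lewbel (2013). Following Heckman and Honoré (1989), they study competing risks, and they use the shift structure and a rank condition to identify unrestricted regression functions. Their link is known and the cause of failure is observed. Kitamura and Laage (2018) identify mixtures of regressions by methods specific to that link. For frontiers, Simar et al. (2017) recover the level from local parametric assumptions, Florens et al. (2020) use symmetric noise, Parmeter et al. (2017) separate inputs from the determinants of inefficiency, and Ben-Moshe and Genesove (2025) use panel data. We know of no earlier characterization of identification in (1.1), or rate free of $d$, when both the link and the latent law are unknown.

Several tools are borrowed. The functional equation in Theorem 1 is of Pexider type (Aczél, 1966). Separating ridge functions by directional differences follows Diaconis and Shahshahani (1984). Turning a restriction on a regression function into a moment weighted by the design density is the device of average derivative estimation (Härdle and Stoker, 1989; Yang et al., 2017). Median-of-means selection is taken from Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

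Section 2 describes the estimators and Section 3 states their properties. Section 4 checks the main condition in two examples, and Section 5 treats the frontier model. All theorems are proved in the Appendix.

## 2. Estimation procedure

Let $B$ be the matrix with rows $\beta_j'$, and write $f(u)=(f_1(u_1),\dots,f_d(u_d))'$. Dots denote derivatives and $|\cdot|$ is the Euclidean norm. The data are $n$ independent copies of $(\mathbf X,Y)$.

### 2.1 An equation free of the link

A *summary* $M(\theta)$ is a known functional of the law of $m(\theta,\varepsilon)$, with values in a Hausdorff space, such that

$$M(\theta+t\mathbf 1)=T_tM(\theta)\tag{2.1}$$

for known maps $T_t$. By (1.3), the law itself is a summary. The distribution of the data determines $F(x)=M\{f(Bx)\}$ almost everywhere.

For estimation we take $M(\theta)=E\Psi\{m(\theta,\varepsilon)\}$, where $\Psi:\mathbb R\to\mathbb R^k$ satisfies $\Psi\circ\tau_t=T_t\Psi$ for a continuous group of matrices $T_t$. For shifts, $\Psi$ can consist of finitely many pairs $(\cos\omega y,\sin\omega y)$. For rescalings it can consist of powers of $y$. With $Z=\Psi(Y)$ we then have $F(x)=E(Z\mid\mathbf X=x)$.

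Fix an integer $r\ge2$ and constants $0<b<1<L$. Let $\mathcal P$ be the set of pairs $P=(g,\Gamma)$ such that:

- the rows $\gamma_1',\dots,\gamma_d'$ of $\Gamma$ are unit vectors with at most $s$ nonzero entries, and the smallest singular value of $\Gamma$ is at least $b$;
- each $g_j:\mathbb R\to\mathbb R$ and its first $r$ derivatives are bounded by $L$, and $\dot g_j\ge b$ on $[-2,2]$.

Let $V\subset\mathbb R^p$ be a subspace containing the $\gamma_j$. Write $\mathbb B_\rho$ for its centered ball of radius $\rho$, and $\|\cdot\|_\rho$ for the Lebesgue $L^2$ norm on $\mathbb B_\rho$. For $|t|\le t_0=b^2/(2\sqrt d)$, $|u|\le3/2$ and $x\in\mathbb B_{3/2}$, define

$$D^g_{j,t}(u)=g_j^{-1}\{g_j(u)+t\}-u,\qquad \Phi_t(x)=x+\Gamma^+\big(D^g_{j,t}(x'\gamma_j)\big)_{j=1}^d,$$

where $\Gamma^+=\Gamma'(\Gamma\Gamma')^{-1}$ and the inverse of $g_j$ is taken on $[-2,2]$. Then

$$g(\Gamma\Phi_tx)=g(\Gamma x)+t\mathbf 1.\tag{2.2}$$

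Since $|\Phi_tx-x|\le\sqrt d|t|/b^2$, the map $\Phi_t$ sends $\mathbb B_{3/2}$ into $\mathbb B_2$. It acts separately on each coordinate $x'\gamma_j$ and fixes the orthogonal complement. It is therefore one-to-one, with Jacobian between $(b/L)^d$ and $(L/b)^d$.

At the true parameter, (2.1) and (2.2) give

$$F\circ\Phi_t=T_tF.\tag{2.3}$$

This equation involves neither $m$ nor the law of $\varepsilon$, and it is linear in $F$.

### 2.2 Estimation by weighted moments

Put

$$\delta_n=n^{-r/(2r+1)}+\{s\log(p\vee n)/n\}^{1/2},$$

and take $\delta=\delta_n$. We use three finite sets.

- $\mathcal P_\delta$ is a maximal $\delta$-separated subset of $\mathcal P$ for the distance $\max_j\{|\gamma_j-\bar\gamma_j|+\sup_u|g_j(u)-\bar g_j(u)|/(1+|u|)^{2r}\}$.
- $\mathcal T$ is a grid of mesh $\delta$ in $[-t_0,t_0]$.
- $\mathcal M_0$ is a set of continuously differentiable maps $[-L,L]^d\to\mathbb R^k$ with the following property. For every $M$ whose derivatives of orders zero to two are bounded by a given $L_1$, some $M_0\in\mathcal M_0$ makes $M-M_0$ Lipschitz with constant $b/4$. By the Arzelà–Ascoli theorem, $\mathcal M_0$ can be chosen finite and independent of $n$ and $p$.

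Take $P,\bar P\in\mathcal P_\delta$, $t\in\mathcal T$ and $M_0\in\mathcal M_0$. Let $V$ be spanned by the rows of $\Gamma$ and $\bar\Gamma$, and let $\Phi_t$ be built from $P$. Define on $\mathbb B_{3/2}$

$$W^\circ(x)=M_0\{\bar g(\bar\Gamma\Phi_tx)\}-M_0\{\bar g(\bar\Gamma x)+t\mathbf 1\},\qquad W=W^\circ/\|W^\circ\|_{3/2},$$

with $0/0=0$. Put

$$W^\sharp=(W\circ\Phi_t^{-1})\,|\det\nabla\Phi_t^{-1}|-T_t'W,$$

where each term is zero outside its domain. For every square-integrable $H$,

$$\int_V\langle W^\sharp,H\rangle=\int_{\mathbb B_{3/2}}\langle W,H\circ\Phi_t-T_tH\rangle.\tag{2.4}$$

Let $\mathbf X_V$ be the projection of $\mathbf X$ on $V$, and let $q_V$ be a working density for it. Denote by $\widehat U(P,\bar P,t,M_0)$ the median of means of the variables $\langle W^\sharp(\mathbf X_V),Z\rangle/q_V(\mathbf X_V)$. The estimator is

$$\widehat P=\arg\min_{P\in\mathcal P_\delta}\ \max_{\bar P,t,M_0}|\widehat U(P,\bar P,t,M_0)|.\tag{2.5}$$

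Whenever a procedure uses $N$ medians of means, each is computed from $J$ blocks of size $\lfloor n/J\rfloor$, where $J$ is the smallest odd integer at least $8(\log N+n\delta^2)$. If $J>n$, the output is an arbitrary candidate.

### 2.3 Estimation by selection

If the covariate law is unknown, we fit $F$ directly. Let $\mathcal M$ be a class of maps satisfying (2.1). Let $\mathcal H$ consist of the functions $\widetilde M\{g(\Gamma x)\}$, where $(g,\Gamma)\in\mathcal P_\delta$ and $\widetilde M$ belongs to a maximal $\delta$-separated subset of $\mathcal M$ in the uniform norm on $[-L,L]^d$. Let $\widehat G(H,\bar H)$ be the median of means of $|Z-H(\mathbf X)|^2-|Z-\bar H(\mathbf X)|^2$. Choose

$$\widehat H=\arg\min_{H\in\mathcal H}\max_{\bar H\in\mathcal H}\widehat G(H,\bar H),\tag{2.6}$$

and let $\widetilde P$ be a pair $(g,\Gamma)$ that produces $\widehat H$.

## 3. Asymptotic properties

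We begin with identification, which uses none of the restrictions in $\mathcal P$.

**(C1)** $\mathbf X$ takes values in an open convex set $\Omega$, on which it has a positive density. The unit vectors $\beta_1,\dots,\beta_d$ are linearly independent. Each $f_j$ is twice continuously differentiable on $I_j=\{x'\beta_j:x\in\Omega\}$ and is not constant on any subinterval.

**(C2)** $M$ is continuous on $f(B\Omega)$. For all $x$ in a dense subset of $\Omega$, it is one-to-one on a neighborhood of $f(Bx)$.

Condition (C2) says that the $d$ arguments affect the distribution of $Y$ in different ways. It excludes additive index models with $d\ge2$, in which that distribution depends on $\theta$ through one number.

Say that $f_j$ has *type* $a\in\mathbb R$ if $\ddot f_j+a\dot f_j^2=0$ on $I_j$. Type $0$ means that $f_j$ is affine. Type $a\ne0$ means that $f_j=a^{-1}\log(\text{affine})$. All other functions have no type.

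**Theorem 1.** *Let (1.1), (1.3), (C1) and (C2) hold.*

*(a) Suppose that no two of the $f_j$ have the same type. Consider a second representation $F(x)=\widetilde M\{g(\Gamma x)\}$ that satisfies (2.1) and (C1), with $\widetilde M$ continuous on $g(\Gamma\Omega)$. Assume that it has at most $d$ indexes or satisfies (C2). Then it has exactly $d$ indexes and, after a permutation,*

$$\gamma_j=\pm\beta_j,\qquad g_j(x'\gamma_j)=f_j(x'\beta_j)+c_j\quad(x\in\Omega),$$

*for some constants $c_j$.*

*(b) If two of the $f_j$ have the same type, then another model satisfying (1.1), (1.3), (C1) and (C2) gives the same conditional law of $Y$ and has an index vector that is not parallel to any $\beta_j$.*

The permutation, signs and constants cannot be identified. For the scale functions $\sigma_j=e^{f_j}$, the exceptional case is that two of them are exponentials, or two are powers of affine functions with a common exponent.

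For estimation we fix $d$ and allow $p$ and $s$ to grow. The loss is

$$\ell\{(g,\Gamma),(f,B)\}=\min_\pi\sum_{j=1}^d\Big\{|\gamma_{\pi(j)}-\beta_j|+\inf_c\|g_{\pi(j)}-f_j-c\|_{L^2[-1,1]}\Big\},$$

where $\pi$ runs over permutations. We use the following conditions.

**(C3)** $P_0=(f,B)\in\mathcal P$. On $[-1,1]$, each $1/\dot f_j$ is at uniform distance at least $b$ from the affine functions.

**(C4)** $E|\mathbf X'w|^{4r}\le L_1$ for all unit vectors $w$. For every subspace $V$ spanned by at most $2d+2$ vectors that are $s$-sparse, $\mathbf X_V$ has a density $p_V\ge b$ on $\mathbb B_2$.

**(C5)** $|M(\theta)-M(\bar\theta)|\ge b|\theta-\bar\theta|$ on the box $\Theta=\prod_jf_j([-2,2])$.

**(C6)** $M$ and its derivatives up to order two are bounded by $L_1$ on $[-L,L]^d$. For the subspaces in (C4), $|p_V/q_V-1|\le L_1\delta_n$ on $\mathbb B_2$, where the $q_V$ are fixed or computed from an independent sample.

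Below, $C$ and $c$ are positive constants that may depend on $d,r,k,b,L,L_1$ and the group $T_t$, but not on $n,p,s$ or the particular model. The main step is that a candidate which nearly solves (2.3) is nearly correct.

**Proposition 1.** *Assume (2.1), (C3) and (C5), with $M$ taking values in $\mathbb R^k$. Let $P=(g,\Gamma)\in\mathcal P$, and let $V$ have dimension at most $2d+2$ and contain the rows of $B$ and $\Gamma$. With $\Phi_t$ built from $P$,*

$$\ell(P,P_0)\le C\sup_{|t|\le t_0}\|F\circ\Phi_t-T_tF\|_{3/2}.$$

The bound is global, and no derivative appears on its right side.

**Theorem 2.** *Assume (1.1), (1.3), (C3)–(C6) and $E(|Z|^2\mid\mathbf X)\le L_1$. With probability at least $1-\exp(-n\delta_n^2)$, the estimator (2.5) satisfies*

$$\ell(\widehat P,P_0)\le C\Big[n^{-r/(2r+1)}+\{s\log(p\vee n)/n\}^{1/2}\Big].$$

These are the familiar terms for one sparse index (compare Alquier and Biau, 2013). Consistency needs only $s\log(p\vee n)=o(n)$, and no minimum signal condition is imposed. The link enters only through the choice of weights. A poor weight reduces the sensitivity of (2.4) but does not bias it, so an approximation of fixed accuracy suffices.

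**Remark 1.** Suppose that $\mathbf X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues bounded away from zero and infinity. Then (C4) holds for suitable constants. Each $V$ lies in a coordinate subspace of dimension at most $(2d+2)s$. The usual bound for sample covariance matrices (Vershynin, 2018, Theorem 4.6.1) and a union bound show that half of the sample estimates the covariances of all $\mathbf X_V$ with error at most $C\delta_n$, with probability tending to one. If $\delta_n\to0$, the fitted normal densities therefore satisfy the second part of (C6).

**Theorem 3.** *Assume (1.1), (1.3), (C3)–(C5) and $E(|Z|^2\mid\mathbf X)\le L_1$. Suppose that $M\in\mathcal M$, that the members of $\mathcal M$ are bounded and Lipschitz on $[-L,L]^d$ with constant $L_1$, and that $\mathcal M$ has uniform $\eta$-entropy at most $L_1\eta^{-\kappa}$ there. Take $\delta=\delta_n+n^{-1/(2+\kappa)}$ in (2.6). Then $\ell(\widetilde P,P_0)\le C\delta$ with probability at least $1-\exp(-n\delta^2)$, where $C$ may also depend on $\kappa$.*

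By (2.1), $M$ is determined by its restriction to $\theta_d=0$. Summaries with $q$ bounded derivatives thus have $\kappa=(d-1)/q$. The extra term is harmless when $\kappa\le1/r$, for example when $d=2$ and $q=r$, or when $\mathcal M$ is finite-dimensional.

## 4. Examples

Under (C1), the map $x\mapsto f(Bx)$ is open near every point of a dense open set. Hence (C2) holds if $M$ is continuously differentiable and its Jacobian has rank $d$ on a dense set. Condition (C5) holds, for some $b$, whenever $\Theta$ is a sufficiently small box around a point of full rank. In both examples, $M$ consists of values $M_\omega(\theta)=E\exp\{i\omega m(\theta,\varepsilon)\}$.

**Example 1 (competing risks with an unobserved cause).** Let $Y=\min_j(\theta_j+\varepsilon_j)$, where $\varepsilon$ has a density and arbitrary dependence. Up to sign, this is also a Roy model in which the chosen sector is not recorded. Ties have probability zero, so

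$$\partial M_\omega/\partial\theta_j=i\omega E\{e^{i\omega Y}1(\text{the minimum is attained at }j)\}.$$

If the $d$ sub-densities of $Y$ are linearly independent at $\theta$, finitely many frequencies give rank $d$ there. Thus (C2) holds, with the law itself as summary, when this independence holds on a dense set. For independent standard normal errors it holds whenever the $\theta_j$ are distinct, because the $j$th sub-density is asymptotic to $(2\pi)^{-1/2}\exp\{-(y-\theta_j)^2/2\}$ as $y\to-\infty$.

**Example 2 (mixtures).** Let $Y=\theta_j+\varepsilon_j$ with probability $\lambda_j>0$, where $\varepsilon_j$ has an arbitrary characteristic function $\chi_j$. Then $M_\omega(\theta)=\sum_j\lambda_j\chi_j(\omega)e^{i\omega\theta_j}$. Choose $d$ distinct nonzero frequencies at which no $\chi_j$ vanishes. The Jacobian determinant is a sum of $d!$ exponentials in $\theta$, with distinct frequency vectors and nonzero coefficients. It is nonzero on a dense open set, so (C2) always holds. The class $\mathcal M$ can be taken finite-dimensional.

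## 5. An application

Consider the following extension of (1.2):

$$Y=f_0(\mathbf X'\beta_0)+\sum_{j=1}^d\exp\{f_j(\mathbf X'\beta_j)\}\,\varepsilon_j.\tag{5.1}$$

The $\varepsilon_j$ may be dependent and have unknown means. Let $K_i(\sigma)$ be the $i$th cumulant of $\sigma'\varepsilon$, a homogeneous polynomial of degree $i$ in $\sigma$. Conditional cumulants of order at least two do not involve $f_0$. We may therefore use

$$M(\theta)=\{K_2(e^\theta),\dots,K_R(e^\theta)\}',\qquad T_t=\operatorname{diag}(e^{2t},\dots,e^{Rt}),\tag{5.2}$$

with $e^\theta$ taken coordinatewise. Theorem 1(a) uses only $F$ and (2.1), so it applies to this summary.

In (1.2), any skewness gives (C2). Indeed, let $d=2$, let $K_2$ be positive definite, and let $K_3\not\equiv0$. The ratio $K_3/K_2^{3/2}$ is constant along rays. It is not constant on the positive quadrant, since $K_2$ is irreducible and so no nonzero multiple of $K_2^3$ is a square. As $K_2$ increases along rays, $(K_2,K_3)$ has rank two somewhere, and hence on a dense open set. Under (C1), both indexes and both scale functions are thus identified up to the usual normalizations, unless $f_1$ and $f_2$ have the same type.

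The frontier itself can also be recovered.

**Theorem 4.** *In (5.1), assume $E|\varepsilon|^{2R}\le L_1$, (C3), (C4), and (C5) for the summary (5.2). Suppose also that:*

- *$f_0$ and its first $r$ derivatives are bounded by $L$, and on $[-1/2,1/2]$ the function $f_0$ is at uniform distance at least $b$ from the affine functions;*
- *$\beta_0$ is an $s$-sparse unit vector, and $(\beta_0,\dots,\beta_d)$ has smallest singular value at least $b$.*

*Then there are estimators, using neither the law of $\varepsilon$ nor that of $\mathbf X$, such that with probability at least $1-\exp(-n\delta_n^2)$,*

$$\ell(\widetilde P,P_0)+\min_\pm\Big\{|\widetilde\beta_0\mp\beta_0|+\|\widetilde f_0(\pm\,\cdot)-f_0\|_{L^2[-1/2,1/2]}\Big\}\le C\delta_n.$$

No additive constant is left free in $f_0$. Suppose that inefficiency and noise are independent and nondegenerate, inefficiency is skewed, and the noise has zero third cumulant. Then $K_3$ determines $\sigma_1$ and $K_2$ determines $\sigma_2$, so (C5) holds on every box for some $b$. This includes the half-normal and normal specification of Lin et al. (2021), and the estimator does not need to be told that it holds.

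## 6. Concluding remarks

Under the conditions above, the two benefits of a structured multiple-index model do not depend on knowing its link or latent law. They follow from the separation of the indexes and a single symmetry.

Several questions remain. Our estimators use the constants of the model class and are not computationally efficient. We have not proved semiparametric efficiency, selection consistency or a matching lower bound. The rates require monotonicity on a window and exclude every affine or logarithmic $f_j$ there, which is more than identification requires. We also do not know how far the extra term in Theorem 3 can be reduced.

## Appendix

For a unit vector $\beta\in V$ and fixed $\rho'<\rho\le2$, integration over slices gives

$$c\|h\|_{L^2[-\rho',\rho']}\le\|h(x'\beta)\|_\rho\le C\|h\|_{L^2[-\rho,\rho]}.\tag{A.1}$$

All losses are bounded. We may therefore assume that the error levels $\Delta$ and $\delta$ below are smaller than any given constant.

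### A.1 Proof of Theorem 1

(a) By continuity, $M\{f(Bx)\}=\widetilde M\{g(\Gamma x)\}$ for every $x\in\Omega$. Let $\Omega_0$ be the set of $x$ such that $M$ is one-to-one near $f(Bx)$ and none of the $\dot f_j(x'\beta_j)$ or $\dot g_l(x'\gamma_l)$ vanishes. It is a finite intersection of dense open sets, so it is dense and open.

Fix $x_0\in\Omega_0$. The function $H(u)=M\{f(u)\}$ is one-to-one near $u_0=Bx_0$. If $\Gamma w=0$, then $F(x_0+zw)=F(x_0)$ for small $z$, and so $Bw=0$. Hence $\Gamma$ has at least $d$ rows. It has exactly $d$, either by assumption or by the same argument with the roles exchanged. Thus $\Gamma=AB$ for an invertible matrix $A$.

For $u$ near $u_0$ and small $t$, use local inverses to define

$$\varphi_t(u)=f^{-1}\{f(u)+t\mathbf 1\},\qquad\widetilde\varphi_t(v)=g^{-1}\{g(v)+t\mathbf 1\}.$$

Applying (2.1) in each representation gives

$$H\{\varphi_t(u)\}=T_tH(u)=H\{A^{-1}\widetilde\varphi_t(Au)\}.$$

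By injectivity, $A\varphi_t(u)=\widetilde\varphi_t(Au)$. Put $h_j=1/\dot f_j$ and $\widetilde h_l=1/\dot g_l$. Differentiation at $t=0$ yields

$$\sum_jA_{lj}h_j(u_j)=\widetilde h_l\Big(\sum_jA_{lj}u_j\Big),\qquad u\in B\Omega_0.\tag{A.2}$$

Suppose that $A_{lj}A_{lj'}\ne0$ for some $l$ and some $j\ne j'$. Differentiating (A.2) in $u_j$ and in $u_{j'}$ gives $\dot h_j(u_j)=\dot h_{j'}(u_{j'})$. By density and continuity,

$$\ddot f_j(u_j)\dot f_{j'}(u_{j'})^2=\ddot f_{j'}(u_{j'})\dot f_j(u_j)^2,\qquad u\in B\Omega.\tag{A.3}$$

Let $I$ be a component of $\{\dot f_j\ne0\}$. Each $u_j\in I$ is the $j$th coordinate of a point of the open set $B\Omega$ at which $\dot f_{j'}(u_{j'})\ne0$. Varying $u_j$ alone in (A.3) shows that $\dot h_j$ is locally constant on $I$. Thus $1/\dot f_j$ is affine on $I$. It is then bounded near each finite endpoint, so no endpoint of $I$ lies in $I_j$. Hence $I=I_j$ and $f_j$ has a type. The same holds for $f_{j'}$, and (A.3) shows that the types agree. This contradicts the hypothesis.

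Each row of $A$ therefore has one nonzero entry. As $A$ is invertible and all index vectors have unit length, $A$ is a signed permutation matrix. After relabeling and changing signs, (A.2) says that $\dot g_j=\dot f_j$ on a dense subset of $I_j$. Equality extends to $I_j$, which proves (a).

(b) Let $f_1$ and $f_2$ have type $a$. Define $\Lambda(\theta)$ by replacing $\theta_1$ with $(\theta_1+\theta_2)/2$ if $a=0$, and with $a^{-1}\log\{(e^{a\theta_1}+e^{a\theta_2})/2\}$ otherwise. Then $\Lambda$ is a homeomorphism onto an open set, and $\Lambda(\theta+t\mathbf 1)=\Lambda(\theta)+t\mathbf 1$.

Either $f_1,f_2$ or $e^{af_1},e^{af_2}$ are nonconstant affine functions. The first coordinate of $\Lambda\{f(Bx)\}$ therefore equals $g_1(x'\gamma_1)$, where $g_1$ is smooth and strictly monotone and $\gamma_1$ is a combination of $\beta_1,\beta_2$ with two nonzero coefficients. Put $\widetilde m(\theta,e)=m\{\Lambda^{-1}(\theta),e\}$ on the image of $\Lambda$, and $\widetilde m(\theta,e)=\tau_{\theta_1}(1)$ elsewhere. This link satisfies (1.3). With $(g_1,\gamma_1)$ in place of $(f_1,\beta_1)$, it produces the same $Y$ and satisfies (C1) and (C2). ∎

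### A.2 A lemma on ridge functions

**Lemma 1.** *Fix $0<\rho'<\rho\le2$, and let $\dim V\le2d+2$. Let $\gamma_1,\dots,\gamma_K\in V$ be unit vectors with smallest singular value at least $b$. Write a unit vector $\beta\in V$ as $\sum_lA_l\gamma_l+\nu$, with $\nu$ orthogonal to all $\gamma_l$. Let $h$ be $L_0$-Lipschitz on $[-\rho,\rho]$ and at uniform distance at least $b_0>0$ from the affine functions on $[-\rho',\rho']$. If*

$$\Big\|h(x'\beta)-\sum_lh_l(x'\gamma_l)\Big\|_\rho\le\Delta$$

*for some measurable $h_l$, then $|\nu|+\sum_{l\ne l^*}|A_l|\le C\Delta$ for some $l^*$. In particular, $\big||A_{l^*}|-1\big|\le C\Delta$ and $\min_\pm|\beta\mp\gamma_{l^*}|\le C\Delta$. Here $C$ may depend on $\rho,\rho',L_0,b_0$.*

*Proof.* Write $\nabla_\eta h(u)=h(u+\eta)-h(u)$ and $\eta_0=(\rho-\rho')/8$. The functional

$$\sup_{0<\eta\le\eta_0}\|\nabla_\eta\nabla_\eta h\|_{L^2[-\rho',\rho']}$$

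is continuous in the uniform norm and unchanged by adding constants. It vanishes only if $h$ is affine on $[-\rho',\rho']$. By the Arzelà–Ascoli theorem it is bounded below over the admissible $h$. Fix $\eta\le\eta_0$ for which the displayed norm is at least $c$.

Let $w_1,\dots,w_K$ be the basis dual to the $\gamma_l$ in their span. Put $A_0=|\nu|$ and, if $\nu\ne0$, put $w_0=\nu/|\nu|$. Then $\beta'w_l=A_l$, and $|w_l|,|A_l|\le1/b$.

Consider a pair $(l,l')$ with $A_lA_{l'}\ne0$ and either $l\ne l'$ or $l=l'=0$. The mixed difference along $w_l$ and $w_{l'}$ annihilates $\sum_ih_i(x'\gamma_i)$. Steps $zw_l$ and $z'w_{l'}$ with $|z|,|z'|\le z_0=b(\rho-\rho')/4$ keep points of $\mathbb B_{(\rho+\rho')/2}$ inside $\mathbb B_\rho$. The triangle inequality and (A.1) therefore give

$$\|\nabla_{zA_l}\nabla_{z'A_{l'}}h\|_{L^2[-\rho'-2\eta_0,\ \rho'+2\eta_0]}\le C\Delta.$$

Take $N=\lceil\eta/(z_0|A_l|)\rceil\le C/|A_l|$ and $z=\eta/(NA_l)$, and define $N'$ and $z'$ in the same way. The function $\nabla_\eta\nabla_\eta h$ is a sum of $NN'$ translates of $\nabla_{\eta/N}\nabla_{\eta/N'}h$, each by at most $2\eta_0$. Hence $c\le CNN'\Delta$, that is,

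$$|A_lA_{l'}|\le C\Delta.$$

Since $\sum_{l\ge0}|A_l|\ge1$, the largest $|A_l|$ is at least $1/(K+1)$. For small $\Delta$ it is not $A_0$, because $A_0^2\le C\Delta$. All the other coefficients are then at most $C\Delta$. ∎

### A.3 Proof of Proposition 1

Let $\Delta$ be the supremum in the statement. For $x\in\mathbb B_{3/2}$ and $|t|\le t_0$, both $f(B\Phi_tx)$ and $f(Bx)+t\mathbf 1$ lie in $\Theta$. By (2.1), (C5) and $\dot f_j\ge b$,

$$|F(\Phi_tx)-T_tF(x)|\ge b^2\,|\beta_j'(\Phi_tx-x)-D^f_{j,t}(x'\beta_j)|.$$

With $A=B\Gamma^+$, this gives

$$\Big\|D^f_{j,t}(x'\beta_j)-\sum_lA_{jl}D^g_{l,t}(x'\gamma_l)\Big\|_{3/2}\le C\Delta,\qquad|t|\le t_0.\tag{A.4}$$

The $A_{jl}$ are the coefficients of the projection of $\beta_j$ on the span of the $\gamma_l$. All the functions $D$ are uniformly bounded and Lipschitz.

*Indexes.* We have $|D^f_{j,t}-t/\dot f_j|\le Lt^2/(2b^3)$. By (C3), there is a fixed $t_1\in(0,t_0]$ such that $D^f_{j,t_1}$ is at uniform distance at least $bt_1/2$ from the affine functions on $[-1,1]$. Apply Lemma 1 to (A.4) with $t=t_1$, $\rho=3/2$ and $\rho'=1$. It gives an index $\pi(j)$ such that $|A_{j\pi(j)}|=1+O(\Delta)$, all other $A_{jl}$ are $O(\Delta)$, and $\beta_j=A_{j\pi(j)}\gamma_{\pi(j)}+O(\Delta)$.

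At $t=t_0$ every function $D$ is at least $t_0/L$. For small $\Delta$, (A.4) thus forces $A_{j\pi(j)}>0$. Hence

$$|\beta_j-\gamma_{\pi(j)}|\le C\Delta.$$

Distinct $\beta_j$ are at distance at least $b$, so $\pi$ is a permutation. Relabel so that it is the identity.

*Functions.* Substituting these estimates in (A.4), and using the Lipschitz property and (A.1), we obtain

$$\|D^f_{j,t}-D^g_{j,t}\|_{L^2[-1,1]}\le C\Delta,\qquad|t|\le t_0.$$

Put $H(z)=g_j\{f_j^{-1}(z)\}-z$ and $I=f_j([-1,1])$. For $z=f_j(u)$,

$$H(z+t)-H(z)=g_j\{u+D^f_{j,t}(u)\}-g_j\{u+D^g_{j,t}(u)\}.$$

Therefore $\int_I|H(z+t)-H(z)|^2dz\le C\Delta^2$ for $|t|\le t_0$.

The length of $I$ lies between $2b$ and $2L$. Any displacement between two points of $I$ can be split into $\lceil2L/t_0\rceil$ equal steps of size at most $t_0$, all within $I$. Summing over these steps and integrating over the displacement gives

$$\int_I\int_I|H(z)-H(z')|^2\,dz\,dz'\le C\Delta^2.$$

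So $H$ is within $C\Delta$ of its mean in $L^2(I)$. Returning to the variable $u$ gives $\inf_c\|g_j-f_j-c\|_{L^2[-1,1]}\le C\Delta$. ∎

### A.4 Proof of Theorem 2

We first record two standard facts.

On a unit interval, functions with $r$ bounded derivatives have uniform $\eta$-entropy at most $C\eta^{-1/r}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Cover each interval $[i,i+1]$ with accuracy $c\delta(1+|i|)^{2r}$ and sum over $i\in\mathbb Z$. Adding the entropy of the sparse unit vectors gives, for $\delta\ge\delta_n$,

$$\log|\mathcal P_\delta|\le C\{\delta^{-1/r}+s\log(p/\delta)\}\le Cn\delta^2.\tag{A.5}$$

Next, consider a variable with variance $\sigma^2$. By Chebyshev's inequality, each block mean is within $2\sigma(2J/n)^{1/2}$ of the expectation with probability at least $3/4$. By Hoeffding's inequality, the median has this property with probability at least $1-e^{-J/8}$. Consequently, if $\log N\le Cn\delta^2$, then with probability at least $1-e^{-n\delta^2}$,

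$$\text{each of the }N\text{ medians of means is within }C\sigma\delta\text{ of its expectation},\tag{A.6}$$

where $\sigma$ is the standard deviation of the variable concerned.

Let $P^*=(f^*,B^*)\in\mathcal P_\delta$ be within $\delta$ of $P_0$, and put $F^*(x)=M\{f(B^*x)\}$. Note that $F^*$ uses the true $f$. By (C4) and the Lipschitz bounds,

$$E|F(\mathbf X)-F^*(\mathbf X)|^2\le C\delta^2.$$

Each $W^\sharp$ is supported in $\mathbb B_2$ and has $\|W^\sharp\|_2\le C$. For small $\delta$, (C4) and (C6) give $q_V\ge c$ and $p_V/q_V\le2$ on $\mathbb B_2$. Thus $W^\sharp(\mathbf X_V)/q_V(\mathbf X_V)$ has bounded second moment, and so does its inner product with $Z$.

If $P=P^*$ or $\bar P=P^*$, then $V$ contains the rows of $B^*$. By the Cauchy–Schwarz inequality and (C6),

$$E\frac{\langle W^\sharp(\mathbf X_V),Z\rangle}{q_V(\mathbf X_V)}=\int_V\langle W^\sharp,F^*\rangle\frac{p_V}{q_V}+O(\delta)=\int_V\langle W^\sharp,F^*\rangle+O(\delta).$$

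Write $e_{P,t}=F^*\circ\Phi_t-T_tF^*$. On the event (A.6), identity (2.4) gives

$$\widehat U(P,\bar P,t,M_0)=\int_{\mathbb B_{3/2}}\langle W,e_{P,t}\rangle+O(\delta)\quad\text{if }P=P^*\text{ or }\bar P=P^*.\tag{A.7}$$

*The criterion is small at $P^*$.* By (2.2), and since $|f-f^*|\le C\delta$ on $[-2,2]^d$, we have $|e_{P^*,t}|\le C\delta$. By (A.7), the maximum in (2.5) is at most $C\delta$ at $P^*$. It is therefore at most $C\delta$ at $\widehat P$.

*A small criterion gives a small defect.* Take $P=\widehat P$, $\bar P=P^*$ and $t\in\mathcal T$. Choose $M_0$ so that $M-M_0$ is $(b/4)$-Lipschitz. Put $\xi=f(B^*\Phi_tx)$ and $\zeta=f(B^*x)+t\mathbf 1$. Both lie in $\Theta$, and $e=e_{\widehat P,t}$ equals $M(\xi)-M(\zeta)$. Moreover, $W^\circ=M_0(\xi)-M_0(\zeta)+O(\delta)$. By (C5),

$$|W^\circ-e|\le\tfrac b4|\xi-\zeta|+C\delta\le\tfrac14|e|+C\delta.$$

Hence either $\|e\|_{3/2}\le C\delta$, or $\|W^\circ-e\|_{3/2}\le\|e\|_{3/2}/2$. In the second case,

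$$\int_{\mathbb B_{3/2}}\langle W,e\rangle\ge\frac{\|e\|_{3/2}^2/2}{3\|e\|_{3/2}/2}=\frac{\|e\|_{3/2}}3,$$

and (A.7) again gives $\|e\|_{3/2}\le C\delta$.

Since $e_{\widehat P,t}$ is Lipschitz in $t$, this bound extends from $\mathcal T$ to $[-t_0,t_0]$. The pair $(f,B^*)$ satisfies (C3), so Proposition 1 gives $\ell\{\widehat P,(f,B^*)\}\le C\delta$. Finally, $\ell\{(f,B^*),P_0\}\le d\delta$. ∎

### A.5 Proof of Theorem 3

Write $\|\cdot\|$ for the $L^2$ norm under the law of $\mathbf X$. By (A.5) and the entropy assumption, $\log|\mathcal H|\le Cn\delta^2$. By the moment bound in (C4), some $H^*\in\mathcal H$ has $\|H^*-F\|\le C\delta$.

The variable $|Z-H|^2-|Z-H^*|^2$ has mean $\|H-F\|^2-\|H^*-F\|^2$ and variance at most $C\|H-H^*\|^2$. On the event (A.6), for every $H\in\mathcal H$,

$$\widehat G(H,H^*)\ge\|H-F\|^2-C\delta\|H-F\|-C\delta^2\ge\tfrac12\|H-F\|^2-C\delta^2.$$

Because $J$ is odd, $\widehat G$ is antisymmetric. Thus $\max_H\widehat G(H^*,H)\le C\delta^2$. The definition (2.6) then gives $\widehat G(\widehat H,H^*)\le C\delta^2$, and so

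$$\|\widehat H-F\|\le C\delta.\tag{A.8}$$

Let $V$ be spanned by the true and estimated index vectors. By (C4), $\|\widehat H-F\|_2\le C\delta$ on $\mathbb B_2$. With $\Phi_t$ built from $\widetilde P$, equations (2.1) and (2.2) give $\widehat H\circ\Phi_t=T_t\widehat H$. The Jacobian of $\Phi_t$ is bounded below, so $\|F\circ\Phi_t-T_tF\|_{3/2}\le C\delta$ for $|t|\le t_0$. Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 4

Take $\delta=\delta_n$. A candidate consists of three parts:

- a pair $(g,\Gamma)\in\mathcal P$;
- a pair $(g_0,\gamma_0)$ that, together with $\Gamma$, satisfies the conditions imposed on $(f_0,\beta_0)$;
- homogeneous polynomials $\widetilde K_1,\dots,\widetilde K_R$ of degrees $1,\dots,R$, with coefficients bounded by a constant large enough to include the truth.

Its conditional cumulants are defined as

$$c_1(x)=g_0(x'\gamma_0)+\widetilde K_1(e^{g(\Gamma x)}),\qquad c_i(x)=\widetilde K_i(e^{g(\Gamma x)})\quad(2\le i\le R).$$

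Let $H(x)$ be the corresponding vector of the first $R$ moments. Apply (2.6), with $Z=(Y,\dots,Y^R)'$, to a maximal $\delta$-separated set of candidates. The polynomials add only $C\log(1/\delta)$ to (A.5), so (A.8) holds.

Cumulants are polynomials in the moments, and all these quantities are bounded. Each selected $c_i$ is therefore within $C\delta$ of the true conditional cumulant in $L^2$. The selected cumulants of orders $2,\dots,R$ have the form $\widetilde M\{g(\Gamma x)\}$ with $\widetilde M$ satisfying (2.1). The last paragraph of A.5 now gives $\ell(\widetilde P,P_0)\le C\delta$. Relabel so that the matching permutation is the identity.

It remains to treat the frontier. Let $(g_0,\gamma_0,g,\Gamma)$ denote the selected values, and let $V$ be spanned by all $2d+2$ true and selected index vectors. By what has just been proved and (A.1), $e^{g_j(x'\gamma_j)}$ is within $C\delta$ of a bounded multiple of $e^{f_j(x'\beta_j)}$ in the norm $\|\cdot\|_1$. The bound for the first cumulant therefore gives constants $a_j$ such that

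$$\Big\|g_0(x'\gamma_0)-f_0(x'\beta_0)-\sum_{j=1}^da_je^{f_j(x'\beta_j)}\Big\|_1\le C\delta.\tag{A.9}$$

Apply Lemma 1 with $h=g_0$, $\rho=1$, $\rho'=1/2$ and the directions $\beta_0,\dots,\beta_d$. It shows that $\gamma_0$ is within $C\delta$ of $\pm\beta_l$ for some $l$. We must have $l=0$. Otherwise $\gamma_0$ would be within $C\delta$ of $\pm\gamma_l$, contrary to the singular value condition. We may thus replace $\gamma_0$ by $\pm\beta_0$ in (A.9).

For $j\ge1$, let $w_j$ be the vector dual to $\beta_j$ in the span of $\beta_0,\dots,\beta_d$. Take the difference of (A.9) with step $bw_j/4$, for $x\in\mathbb B_{3/4}$. Only the term with $a_j$ survives. Since $\dot f_j\ge b$, the increment of $e^{f_j}$ is bounded below, and so $|a_j|\le C\delta$. Now (A.9) and (A.1) give $\|g_0(\pm\,\cdot)-f_0\|_{L^2[-1/2,1/2]}\le C\delta$. Taking $(\widetilde f_0,\widetilde\beta_0)=(g_0,\gamma_0)$ proves the theorem. ∎

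## References

Aczél, J., 1966. Lectures on Functional Equations and Their Applications. Academic Press, New York.

Alquier, P., Biau, G., 2013. Sparse single-index model. J. Mach. Learn. Res. 14, 243–280.

Ben-Moshe, D., Genesove, D., 2025. Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Diaconis, P., Shahshahani, M., 1984. On nonlinear functions of linear combinations. SIAM J. Sci. Statist. Comput. 5, 175–191.

Florens, J.-P., Simar, L., Van Keilegom, I., 2020. Estimation of the boundary of a variable observed with symmetric error. J. Amer. Statist. Assoc. 115, 425–441.

Härdle, W., Stoker, T.M., 1989. Investigating smooth multiple regression by the method of average derivatives. J. Amer. Statist. Assoc. 84, 986–995.

Heckman, J.J., Honoré, B.E., 1989. The identifiability of the competing risks model. Biometrika 76, 325–330.

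Horowitz, J.L., Mammen, E., 2007. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. Ann. Statist. 35, 2589–2619.

Ichimura, H., Lee, L.-F., 1991. Semiparametric least squares estimation of multiple index models: single equation estimation. In: Nonparametric and Semiparametric Methods in Econometrics and Statistics. Cambridge University Press.

Kitamura, Y., Laage, L., 2018. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Lecué, G., Lerasle, M., 2020. Robust machine learning by median-of-means: theory and practice. Ann. Statist. 48, 906–931.

Lee, S., Lewbel, A., 2013. Nonparametric identification of accelerated failure time competing risks models. Econometric Theory 29, 905–919.

Lin, H., Zhao, S., Liu, L., Zhang, W., 2021. Structured ultrahigh dimensional multiple-index models with efficient estimation in computation and theory. Statist. Sinica, preprint SS-2021-0009, doi:10.5705/ss.202021.0009.

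Lugosi, G., Mendelson, S., 2020. Risk minimization by median-of-means tournaments. J. Eur. Math. Soc. 22, 925–965.

Matzkin, R.L., 2003. Nonparametric estimation of nonadditive random functions. Econometrica 71, 1339–1375.

Parmeter, C.F., Wang, H.-J., Kumbhakar, S.C., 2017. Nonparametric estimation of the determinants of inefficiency. J. Prod. Anal. 47, 205–221.

Simar, L., Van Keilegom, I., Zelenyuk, V., 2017. Nonparametric least squares methods for stochastic frontier models. J. Prod. Anal. 47, 189–204.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Xia, Y., 2008. A multiple-index model and dimension reduction. J. Amer. Statist. Assoc. 103, 1631–1640.

Yang, Z., Balasubramanian, K., Liu, H., 2017. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

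Yuan, M., 2011. On the identifiability of additive index models. Statist. Sinica 21, 1901–1911.
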